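# Sparse Polynomial Regression on Random Supports, for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran, Meka and Stavropoulos showed that sparse linear regression can be solved efficiently on any design matrix, provided that the support of the signal is random. We ask whether this has anything to do with linearity, and show that it does not.

Suppose the labels are noisy values of a degree-$q$ polynomial in $k$ random variables out of $d$. The design and the coefficients are worst-case. For all fixed $q$ and $\eta>0$, we give a polynomial-time algorithm that reaches prediction error $\epsilon$ from $k^{q+\eta}\,\mathrm{poly}(\log d,1/\epsilon)$ samples. No condition number appears, and $\Omega(k^q)$ samples are needed even when the variables are known.

The algorithm uses only two facts: adding variables enlarges the model, and the model on $m$ variables has dimension $O(m^q)$. For all models with these properties and each integer $t\ge q$, time about $d^t$ suffices with about $k^{q+q^2/(t+1-q)}$ samples. We prove that this exponent of $k$ is optimal for algorithms that access the model through an oracle.

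## 1 Introduction

Let $\mathbf X\in\mathbb R^{N\times d}$ be a design matrix with rows $\mathbf X_i$. We observe labels
$$y_i=f^*(\mathbf X_i)+\xi_i ,$$
where $\boldsymbol\xi$ is sub-gaussian noise and $f^*$ is a polynomial of degree at most $q$ in an unknown set $S$ of $k\ll d$ variables. We call $S$ the *support*. The task is to find $\widehat f$ with small prediction error $\frac1N\sum_i(\widehat f(\mathbf X_i)-f^*(\mathbf X_i))^2$. The case $q=1$ is sparse linear regression, and $q=2$ is regression with pairwise interactions.

**Computational-statistical gap.** For constant error, trying every support needs $O(k^q+k\log d)$ samples and time about $d^k$. Least squares over all monomials is efficient, but needs about $d^q$ samples. For worst-case designs and supports, closing this gap is a long-standing problem already when $q=1$.

**Current lower bounds.** For $q=1$, hardness is known for algorithms that must output a sparse vector [Nat95, ZWJ14, LMW26]. These results concern supports that are chosen together with the design.

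**Known algorithms.** Efficient learners for polynomials with few relevant variables or directions restrict the covariates, typically to product or Gaussian distributions [APVZ14, CM20]. Correlated Gaussian covariates are handled in [ADHV19] when the target is a single monomial.

The closest work is [CMS25]. It treats $q=1$, allows any design, and may fail on a $\delta$ fraction of the supports. Its sample complexity is $O(\sigma^2k^4(\log\log\kappa)^2\log d/(\epsilon^2\delta))$, where $\kappa$ is a sparse condition number.

That result does not extend to polynomials by treating monomials as features. It needs the set of active features to have nearly maximal entropy, whereas the $\Theta(k^q)$ monomials on a random $S$ carry only $k\log d$ bits. Section 3.1 shows that its preconditioners need not exist once interactions are present.

### Our results

We isolate the two properties of polynomials that make random supports easy.

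**Definition 1.1.** Let $b\ge1$. A *$(b,q)$-family* assigns a subspace $V(T)\subseteq\mathbb R^N$ to each $T\subseteq[d]$, so that

1. $V(T)\subseteq V(T')$ whenever $T\subseteq T'$, and
2. $\dim V(T)\le b(|T|+1)^q$.

An algorithm accesses the family through an oracle that, given $T$, returns the orthogonal projection $\mathbf P(T)$ onto $V(T)$.

For any design, the value vectors of polynomials of degree at most $q$ in the variables $T$ form a $(1,q)$-family. More generally, attach $b$ arbitrary features to each set of at most $q$ variables. The spans of the features attached to subsets of $T$ form a $(b,q)$-family. This covers additive and ANOVA models in any finite basis.

For integers $t\ge q\ge1$, define
$$\alpha(q,t)=q+\frac{q^2}{t+1-q}.$$

**Theorem 1.2.** *Fix $t\ge q\ge1$. Let $k\le d/2$, $\sigma\ge1$ and $\epsilon,\delta\in(0,1/2)$, and suppose that*
$$N\ \ge\ k^{\alpha(q,t)}\cdot\mathrm{poly}(b,\sigma,1/\epsilon,1/\delta,\log d).$$
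*There is a randomized algorithm with running time $d^t\,\mathrm{poly}(N)$ and the following guarantee. For every $(b,q)$-family, there is a collection $\mathcal G$ containing at least a $1-\delta$ fraction of the $k$-subsets of $[d]$. For every $S\in\mathcal G$ and every $\mathbf v^*\in V(S)$ with $\|\mathbf v^*\|^2\le N$, given $\mathbf y=\mathbf v^*+\boldsymbol\xi$ with $\sigma$-sub-gaussian $\boldsymbol\xi$, the output $\widehat{\mathbf v}$ satisfies*
$$\tfrac1N\|\widehat{\mathbf v}-\mathbf v^*\|^2\le\epsilon$$
*with probability at least $0.9$.*

For polynomials, each oracle call made by the algorithm takes time $\mathrm{poly}(N)$. Projecting $\widehat{\mathbf v}$ onto $V([d])$ yields a polynomial and does not increase the error. We obtain the following.

**Corollary 1.3.** *Fix $q$ and $\eta>0$. On every design, and for a $1-\delta$ fraction of supports, every degree-$q$ polynomial on the support with empirical second moment at most $1$ can be learned to prediction error $\epsilon$ in polynomial time, provided that*
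$$N\ge k^{q+\eta}\,\mathrm{poly}(\sigma,1/\epsilon,1/\delta,\log d).$$
*With $k^{q^2+q}$ in place of $k^{q+\eta}$, the time is $d^q\,\mathrm{poly}(N)$.*

The exponent $q$ cannot be lowered. On a generic design with $N\le\binom{k+q}{q}$, every vector in $\mathbb R^N$ is a possible signal on every support.

For $q=1$, the corollary removes $\kappa$ from the bound of [CMS25] and replaces $k^4$ by $k^{1+\eta}$. Its powers of $1/\epsilon$ and $\log d$ are larger. For $q\ge2$, we know of no earlier polynomial-time algorithm that uses $\mathrm{poly}(k,\log d)$ samples on arbitrary designs.

The exponent $\alpha(q,t)$ is exactly right for general families.

**Theorem 1.4.** *Fix integers $r\ge q\ge1$ and a large enough constant $C$. Let $k,N\ge C$ and $d\ge2k$, with $N^{r-q}\le k^{qr}$. Suppose an algorithm meets the guarantee of Theorem 1.2 for all $(C\log d,q)$-families, with $\sigma=1$ and $\epsilon=\delta=0.1$. Then in the worst case it makes at least $\frac12\big(\frac{d}{kN}\big)^{r}$ oracle calls.*

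Take $r=t+1$, and let $d$ be a large power of $k$. With $N\le k^{\alpha(q,t)}$, almost $d^{t+1}$ calls are necessary. With a polylogarithmic factor more samples, $d^t\,\mathrm{poly}(N)$ calls suffice. Taking $r=q$ shows that almost $d^q$ calls are necessary for any $N=\mathrm{poly}(k)$. This lower bound concerns the oracle model, and it does not exclude faster algorithms for explicitly given polynomials.

Our last result concerns fresh examples. The covariate distribution is arbitrary and unknown, and the labels need not follow any model.

**Theorem 1.5.** *Fix $t\ge q\ge1$, and let $k\le d/2$. There is a learner that draws $N=k^{\alpha(q,t)}\mathrm{poly}(1/\epsilon,1/\delta,\log d)$ examples and outputs a predictor $h$ that can be evaluated in time $d^t\,\mathrm{poly}(N)$. For every distribution $\nu$ on $\mathbb R^d$, at least a $1-\delta$ fraction of the $k$-sets $S$ have the following property. For every distribution of $(\mathbf x,y)\in\mathbb R^d\times[-1,1]$ with marginal $\nu$,*
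$$\mathbb E\,(h(\mathbf x)-y)^2\le\inf_{\deg f\le q}\mathbb E\,(f(\mathbf x_S)-y)^2+\epsilon .$$
*The expectation on the left includes the sample and the learner's coins.*

**Probability of success.** In Theorem 1.2, the collection $\mathcal G$ depends only on the family and the parameters. An adversary may choose the signal after seeing both the family and the support. The probability $0.9$ refers only to the noise and the algorithm's coins.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. For symmetric $\mathbf B$, let $|\mathbf B|=(\mathbf B^2)^{1/2}$. For a random matrix, let $\|\mathbf Y\|_{L_p}=(\mathbb E\|\mathbf Y\|^p)^{1/p}$. A random vector $\boldsymbol\xi$ is $\sigma$-sub-gaussian if $\Pr[|\langle\boldsymbol\xi,\mathbf z\rangle|>x]\le2e^{-x^2/2\sigma^2}$ for all unit $\mathbf z$ and all $x>0$.

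For a function of several arguments in $[d]$, the operator $E_i$ averages uniformly over argument $i$. We set $E_J=\prod_{i\in J}E_i$ and $\Pi_J=\prod_{i\in J}(1-E_i)$, and write $\Pi$ when $J$ consists of all the arguments. A function $f$ is *centered* if $\Pi f=f$. The set $[d]^{\le t}$ consists of all tuples of length $0,\dots,t$.

Constants and the degrees of polynomials may depend on $q$ and $t$. Running times count real arithmetic operations, and we charge $\mathrm{poly}(N)$ for diagonalizing a symmetric $N\times N$ matrix.

## 3 Proof Overview

### 3.1 Why Preconditioning Is Not Enough

The preconditioner of [CMS25] selects a small set $I$ of features. It replaces each other feature by a multiple of itself plus a combination of the features in $I$, keeping the norm bounded. Signals on most supports then have bounded coefficients outside $I$.

This can be impossible with interactions. Give each pair $i<j$ the feature
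$$\boldsymbol\phi_{ij}=\mathbf e_i-\mathbf e_j+\tau\mathbf g_{ij},$$
where all the $\mathbf e_i$ and $\mathbf g_{ij}$ are orthonormal and $\tau$ is tiny. *Every* triple $i<j<l$ supports the unit signal $(\boldsymbol\phi_{ij}+\boldsymbol\phi_{jl}-\boldsymbol\phi_{il})/(\sqrt3\tau)$. Unless $|I|=\Omega(d)$, the three features of most triples are orthogonal to those in $I$. They cannot be scaled up, so the coefficients remain of order $1/\tau$.

### 3.2 Good Dictionaries and Regression

We build a larger set of features instead. The next definition is an approximate form of the $\ell_1$-representations of [KKMR23].

**Definition 3.1 (Good dictionary).** A finite set $\mathcal D$ of unit vectors is *$(W,\epsilon)$-good* for a subspace $U$ if every unit vector of $U$ is within distance $\sqrt\epsilon$ of $\sqrt W\,\mathrm{conv}(\pm\mathcal D)$.

An orthonormal basis of $U$ has $W=\dim U$. We find one dictionary that comes close to this for most supports at once.

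**Theorem 3.2 (Finding a good dictionary).** *Fix $t\ge q\ge1$. Let $V$ be a $(b,q)$-family, $k\le d/2$ and $\epsilon,\delta,\gamma\in(0,1/2)$. There are an explicit number*
$$W\le k^{\alpha(q,t)}\,\mathrm{poly}(b,1/\epsilon,1/\delta,\log(Nd))$$
*and a collection $\mathcal G$ of at least a $1-\delta$ fraction of the $k$-sets with the following property. In time $d^t\,\mathrm{poly}(N,W,\log(1/\gamma))$, one can compute a dictionary of size at most $2Nd^t$ that, with probability at least $1-\gamma$, is $(W,\epsilon)$-good for every $V(S)$ with $S\in\mathcal G$.*

The second phase is the Lasso, with its standard slow-rate analysis.

**Theorem 3.3.** *Let $\mathcal K=\sqrt{WN}\,\mathrm{conv}(\pm\mathcal D)$ and $\mathbf y=\boldsymbol\mu+\boldsymbol\xi$, where $\mathcal D$ and $\boldsymbol\mu$ are fixed and $\boldsymbol\xi$ is $\sigma$-sub-gaussian. In time $O(|\mathcal D|NW/\epsilon)$, one can find $\widehat{\mathbf v}\in\mathcal K$ with*
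$$\mathbb E\,\tfrac1N\|\widehat{\mathbf v}-\boldsymbol\mu\|^2\le\min_{\mathbf u\in\mathcal K}\tfrac1N\|\mathbf u-\boldsymbol\mu\|^2+\epsilon+O\Big(\sigma\sqrt{W\log(2|\mathcal D|)/N}\Big).$$

*Proof of Theorem 1.2.* Apply both theorems with accuracy $\epsilon/60$, $\gamma=0.05$ and $\boldsymbol\mu=\mathbf v^*$. If the dictionary is good for $V(S)$, the minimum in Theorem 3.3 is at most $\epsilon/60$. The last term is at most $\epsilon/60$ once $N\ge C\sigma^2W\log(4Nd^t)/\epsilon^2$. The right side of this condition depends on $N$ only polylogarithmically, and $\log k\le\log d$, so the condition follows from the assumed bound on $N$. The expected error is then at most $\epsilon/20$, and Markov's inequality completes the proof. ∎

### 3.3 Constructing a Good Dictionary

This subsection is informal. The proofs are in Section 4.

**Hiding the support.** Pad $S$ with random variables to get a set $T$ of size $m\approx kL$. Let $\mathbf F(S)$ be the average of $\mathbf P(T)$ over the padding. Monotonicity gives $\mathbf P(S)\preceq\mathbf F(S)$.

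The function $\mathbf P(T)$ treats the elements of $S$ and the padding alike. As a result, the terms of $\mathbf F$ that involve more than $t$ elements of $S$ carry at most an $L^{-(t+1)}$ fraction of $\mathbb E\|\mathbf P(T)\|_F^2\lesssim(kL)^q$. They are negligible once $L^{t+1-q}\gg k^q$, and at that point $(kL)^q\approx k^{\alpha(q,t)}$. Working with projections, and never with coefficients, is what removes the condition number.

**A first bound.** Thus $\mathbf F(S)$ is close to a sum of about $k^t$ matrices, each depending on at most $t$ variables. Only $O(d^t)$ such matrices occur over all supports. Their eigenvectors already form a good dictionary with $W=\mathrm{poly}(k)$. However, bounding the matrices one at a time loses a factor of $k^t$.

**Reaching the right exponent.** We split each matrix at an eigenvalue threshold $\theta$. The large parts are dominated by their squares divided by $\theta$, and Parseval's identity bounds the total trace of these squares. The small parts cancel in operator norm. To prove the cancellation, we show that $\|\mathbf P(T)\|\le1$ controls every parameter in a matrix chaos inequality, and that the control survives the splitting.

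**Related ideas.** When the projections commute, each common eigenvector defines a monotone event. Our structural result, Theorem 4.1, is then in the spirit of theorems that explain monotone events by small witnesses [Fri99, FKNP21]. We do not use those theorems. Using random auxiliary variables to expose dependencies is an idea from [CMS25].

## 4 Phase 1: Finding a Good Dictionary

Let $C_0=C_0(q,t)$ be a large constant, and set
$$n=4tk,\qquad p=\lceil\ln(12Nd^t/\delta)\rceil,\qquad\theta=\frac{\epsilon}{C_0p^t},$$
$$L=\Big\lceil\max\Big\{\theta^{-4},\ \Big(\frac{C_0bk^q}{\epsilon^2\delta}\Big)^{\frac1{t+1-q}}\Big\}\Big\rceil,\qquad m=tnL,\qquad\Delta=b(m+1)^q,\qquad W_0=\frac{C_0p^t\Delta}{\theta}.$$
Since $\Delta=O(bk^qL^q)$, the number $W_0$ obeys the bound on $W$ in Theorem 3.2.

Let $s_1,\dots,s_m$ be independent and uniform in $[d]$, and put $\mathbf M=\mathbf P(\{s_1,\dots,s_m\})$. Then $\|\mathbf M\|\le1$ and $\|\mathbf M\|_F^2=\operatorname{tr}\mathbf M\le\Delta$. For $a\in[d]^j$, define
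$$\mathbf F_j(a)=\mathbb E[\mathbf M\mid(s_1,\dots,s_j)=a],\qquad\mathbf G_j=\Pi\mathbf F_j .$$
These functions take values in the symmetric matrices and are invariant under permuting their arguments. We omit $j$ when the argument determines it.

We use the following identities from the Hoeffding decomposition [Hoe48]. They follow by expanding $\prod_i(E_i+(1-E_i))$:
$$\mathbf F_n(s_{[n]})=\sum_{J\subseteq[n]}\mathbf G(s_J),\qquad\Pi_Z\mathbf M=\sum_{Z\subseteq J\subseteq[m]}\mathbf G(s_J).\tag{1}$$
Given $s_Z$, the terms of the second sum are orthogonal in $L_2$, because any two of the sets $J$ differ at an index outside $Z$. Also, $\Pi_Z\mathbf M$ is a signed sum of $2^{|Z|}$ averages of $\mathbf M$. Hence
$$\|\Pi_Z\mathbf M\|\le2^{|Z|},\qquad\sum_{Z\subseteq J\subseteq[m]}\mathbb E\big[\|\mathbf G(s_J)\|_F^2\mid s_Z\big]\le4^{|Z|}\Delta.\tag{2}$$

For $0\le i\le t$ and $a\in[d]^i$, define the positive semidefinite matrix
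$$\mathbf A(a)=\mathbb 1_{\{i=0\}}\mathbf G_0+\frac1\theta\sum_{j=\max(i,1)}^t\binom{n-i}{j-i}\mathop{\mathbb E}_{a'\sim[d]^{j-i}}\big[\mathbf G_j(a,a')^2\big].\tag{3}$$
Call a set $S\subseteq[d]$ *covered* if there is a list $\mathcal L$ of at most $(n+1)^t$ tuples from $[d]^{\le t}$, with repetitions allowed, such that
$$\mathbf P(S)\preceq\epsilon\mathbf I+\sum_{a\in\mathcal L}\mathbf A(a)\qquad\text{and}\qquad\sum_{a\in\mathcal L}\operatorname{tr}\mathbf A(a)\le W_0.\tag{4}$$

**Theorem 4.1.** *At least a $1-\delta$ fraction of the $k$-subsets of $[d]$ are covered.*

The algorithm estimates the matrices $\mathbf A(a)$ and collects their eigenvectors. It does not look at the labels.

> **Algorithm 1: BuildDictionary**
> 1. For each $a\in[d]^{\le t}$, repeatedly extend $a$ to $m$ entries with uniform random elements and query the oracle. Let $\widehat{\mathbf F}(a)$ be the average answer.
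> 2. For each $a\in[d]^j$ with $j\le t$, set $\widehat{\mathbf G}(a)=\sum_{J\subseteq[j]}(-1)^{j-|J|}\widehat{\mathbf F}(a_J)$.
> 3. Compute $\widehat{\mathbf A}(a)$ from $\widehat{\mathbf G}$ by formula (3).
> 4. Output the union $\mathcal D$ of orthonormal eigenbases of all the $\widehat{\mathbf A}(a)$.

*Proof of Theorem 3.2.* Let $\mathcal G$ consist of the covered $k$-sets. The output has at most $N|[d]^{\le t}|\le2Nd^t$ vectors.

Apply Hoeffding's inequality to each matrix entry. With $O(N^2\rho^{-2}\log(Nd/\gamma))$ queries per tuple, with probability $1-\gamma$ we have $\|\widehat{\mathbf F}(a)-\mathbf F(a)\|\le\rho$ for all $a$. Both $\mathbf G(a)$ and $\widehat{\mathbf G}(a)$ have norm at most $2^t$, so this gives $\|\widehat{\mathbf A}(a)-\mathbf A(a)\|=O(n^t\rho/\theta)$. Choose $\rho=1/\mathrm{poly}(N,W_0)$ to make this error at most $\epsilon/(N(n+1)^t)$. The running time is as claimed.

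Each $\widehat{\mathbf A}(a)$ is positive semidefinite. So for covered $S$, (4) gives
$$\mathbf P(S)\preceq2\epsilon\mathbf I+\sum_i\lambda_i\mathbf z_i\mathbf z_i^\top,\qquad\text{with }\mathbf z_i\in\mathcal D,\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le W_0+1.$$
Let $\boldsymbol\Phi=[\sqrt{2\epsilon}\,\mathbf I,\sqrt{\lambda_1}\mathbf z_1,\sqrt{\lambda_2}\mathbf z_2,\dots]$. A unit vector $\mathbf v\in V(S)$ satisfies $|\langle\mathbf v,\mathbf x\rangle|\le\|\boldsymbol\Phi^\top\mathbf x\|$ for all $\mathbf x$. It therefore lies in the image of the unit ball under $\boldsymbol\Phi$:
$$\mathbf v=\sqrt{2\epsilon}\,\mathbf c_0+\sum_ic_i\sqrt{\lambda_i}\,\mathbf z_i,\qquad\|\mathbf c_0\|^2+\sum_ic_i^2\le1 .$$
By Cauchy–Schwarz, $\sum_i|c_i|\sqrt{\lambda_i}\le\sqrt{W_0+1}$. Thus $\mathcal D$ is $(W_0+1,2\epsilon)$-good for $V(S)$. Running the construction with $\epsilon/2$ proves the theorem. ∎

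The rest of this section proves Theorem 4.1. For $1\le j\le t$, write
$$\mathbf G_j(a)=\mathbf B_j(a)+\mathbf H_j(a),$$
where $\mathbf B_j(a)$ is the part of the spectral decomposition with eigenvalues larger than $\theta$ in absolute value. Then $|\mathbf B_j|\preceq\mathbf G_j^2/\theta$ and $\|\mathbf H_j\|\le\theta$ pointwise.

Let $\mathcal J=\{J\subseteq[n]:1\le|J|\le t\}$. Since $\mathbf G_j=\Pi\mathbf G_j$, identity (1) becomes
$$\mathbf F_n(s_{[n]})=\underbrace{\sum_{J\subseteq[n],\,|J|>t}\mathbf G(s_J)}_{\mathbf Y_{\rm high}}+\underbrace{\sum_{J\in\mathcal J}(\Pi\mathbf H)(s_J)}_{\mathbf Y_{\rm small}}+\underbrace{\mathbf G_0+\sum_{J\in\mathcal J}(\Pi\mathbf B)(s_J)}_{\mathbf Y_{\rm large}}.\tag{5}$$

### 4.1 High-Order Terms

**Lemma 4.2.** *With probability at least $1-\delta/6$, we have $\|\mathbf Y_{\rm high}\|\le\epsilon/2$.*

*Proof.* Let $\beta_j=\mathbb E\|\mathbf G_j\|_F^2$. By (2) with $Z=\emptyset$, we have $\sum_j\binom mj\beta_j\le\Delta$. Since $\binom nj\le L^{-j}\binom mj$, orthogonality gives
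$$\mathbb E\|\mathbf Y_{\rm high}\|_F^2=\sum_{j>t}\binom nj\beta_j\le\frac{\Delta}{L^{t+1}}\le\frac{b(5t^2k)^q}{L^{t+1-q}}\le\frac{\epsilon^2\delta}{24}.$$
Now apply Markov's inequality. ∎

### 4.2 Small Eigenvalues

Let $\mathbf f:[d]^j\to\mathbb R^{N\times N}$. Let $R,Q\subseteq[j]$ be disjoint, and put $Z=[j]\setminus(R\cup Q)$. Define
$$\|\mathbf f\|_{R,Q}=n^{(|R|+|Q|)/2}\,\max_{a_Z}\ \sup_{\mathbf u,\mathbf w}\ \mathop{\mathbb E}_{a_R,a_Q}\big\langle\mathbf u(a_R),\mathbf f(a)\mathbf w(a_Q)\big\rangle,$$
where $\mathbf u,\mathbf w$ range over $\mathbb R^N$-valued functions with $\mathbb E\|\mathbf u\|^2\le1$ and $\mathbb E\|\mathbf w\|^2\le1$. Equivalently, this is the maximum over $a_Z$ of the operator norm of the block matrix $(n/d)^{(|R|+|Q|)/2}[\mathbf f(a)]_{a_R,a_Q}$.

The next lemma comes from iterating a linear matrix inequality. The method is due to Haagerup and Pisier [HP93] and is developed systematically in [BLNvH25]. We prove the version we need.

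**Lemma 4.3.** *Let $1\le j\le t$, and let $\mathbf f$ be invariant under permuting its arguments. Then*
$$\Big\|\sum_{J\subseteq[n],\,|J|=j}(\Pi\mathbf f)(s_J)\Big\|_{L_p}\le(Cp)^j\max_{R,Q}\|\mathbf f\|_{R,Q}.$$

*Proof.* We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. Let $\mathbf Y_i$ be independent mean-zero $N_1\times N_2$ matrices with $\|\mathbf Y_i\|\le\varrho$, and let $v=\max(\|\sum\mathbb E\mathbf Y_i\mathbf Y_i^\top\|,\|\sum\mathbb E\mathbf Y_i^\top\mathbf Y_i\|)$. The inequality states that
$$\Pr\Big[\big\|\textstyle\sum_i\mathbf Y_i\big\|\ge x\Big]\le(N_1+N_2)\exp\Big(-\dfrac{x^2/2}{v+\varrho x/3}\Big).$$
When $p\ge\max(2,\ln(N_1+N_2))$, integrating the tail gives $\|\sum\mathbf Y_i\|_{L_p}\le Cp(\sqrt v+\varrho)$. Consequently, for $\boldsymbol\phi:[d]\to\mathbb R^{N_1\times N_2}$ and $I\subseteq[n]$,
$$\Big\|\sum_{i\in I}(\boldsymbol\phi(s_i)-\mathbb E\boldsymbol\phi)\Big\|_{L_p}\le C'p\big(\|\mathrm{row}\,\boldsymbol\phi\|+\|\mathrm{col}\,\boldsymbol\phi\|+\|\mathrm{diag}\,\boldsymbol\phi\|\big).\tag{6}$$
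Here $\mathrm{row}\,\boldsymbol\phi$ and $\mathrm{col}\,\boldsymbol\phi$ arrange the $d$ blocks $\sqrt{n/d}\,\boldsymbol\phi(a)$ in a row and in a column. The matrix $\mathrm{diag}\,\boldsymbol\phi$ is block diagonal with blocks $\boldsymbol\phi(a)$.

Color the elements of $[n]$ independently and uniformly with $j$ colors, and let $I_1,\dots,I_j$ be the color classes. The sum in the lemma equals $j^j/j!\le e^j$ times the average over colorings of
$$\sum_{i_1\in I_1,\dots,i_j\in I_j}(\Pi\mathbf f)(s_{i_1},\dots,s_{i_j}).$$
It suffices to bound this sum for a fixed coloring.

Condition on the variables outside $I_j$, apply (6), and take the $L_p$ norm over the remaining variables. The maps row, col and diag are linear. So each of the three resulting matrices is a sum of the same form with $j-1$ arguments, whose dimensions have grown by a factor of at most $d$. We may repeat this step, because $p\ge\ln(2Nd^t)$.

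After $j$ steps, we have $(C'p)^j$ times a sum of $3^j$ deterministic norms. If col was applied to the arguments in $R$ and row to those in $Q$, the corresponding norm is $\|\mathbf f\|_{R,Q}$. ∎

The boundedness of $\mathbf M$ controls all of these norms for $\mathbf G_j$.

**Lemma 4.4.** *For $1\le j\le t$ and disjoint $R,Q\subseteq[j]$, we have $\|\mathbf G_j\|_{R,Q}\le2^jL^{-(|R|+|Q|)/2}$.*

*Proof.* Fix $a_Z$, $\mathbf u$ and $\mathbf w$. The function $\mathbf G_j$ is centered, and $\Pi$ is an orthogonal projection. So we may replace $\mathbf u,\mathbf w$ by $\Pi\mathbf u,\Pi\mathbf w$ and assume that both are centered.

Choose disjoint sets $I_1,\dots,I_j\subseteq[m]$, each of size $nL$, and define
$$\bar{\mathbf u}=(nL)^{-|R|/2}\sum_{i\in\prod_{l\in R}I_l}\mathbf u(s_i),\qquad\bar{\mathbf w}=(nL)^{-|Q|/2}\sum_{i'\in\prod_{l\in Q}I_l}\mathbf w(s_{i'}).$$
The summands in each sum are orthogonal, so $\mathbb E\|\bar{\mathbf u}\|^2\le1$ and $\mathbb E\|\bar{\mathbf w}\|^2\le1$.

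Let $Z'$ contain one position from each $I_l$ with $l\in Z$. Let $\mathbf M'$ be $\Pi_{Z'}\mathbf M$ with $s_{Z'}$ fixed to $a_Z$. For each pair $i,i'$, averaging over the unused positions gives
$$\mathbb E\langle\mathbf u(s_i),\mathbf M'\mathbf w(s_{i'})\rangle=\mathop{\mathbb E}_{a_R,a_Q}\langle\mathbf u,(\Pi_Z\mathbf F_j)\mathbf w\rangle=\mathop{\mathbb E}_{a_R,a_Q}\langle\mathbf u,\mathbf G_j\mathbf w\rangle.$$
The second equality holds because $\mathbf u$ and $\mathbf w$ are centered. Summing over $i,i'$ and using $\|\mathbf M'\|\le2^j$ from (2), we get
$$(nL)^{(|R|+|Q|)/2}\mathop{\mathbb E}_{a_R,a_Q}\langle\mathbf u,\mathbf G_j\mathbf w\rangle=\mathbb E\langle\bar{\mathbf u},\mathbf M'\bar{\mathbf w}\rangle\le2^j.\qquad∎$$

**Lemma 4.5.** *With probability at least $1-\delta/6$, we have $\|\mathbf Y_{\rm small}\|\le\epsilon/2$.*

*Proof.* We claim that $\|\mathbf H_j\|_{R,Q}\le2\cdot4^j\theta$ for all $R,Q$. For $R=Q=\emptyset$, this follows from $\|\mathbf H_j\|\le\theta$. Assume now that $R\cup Q\ne\emptyset$.

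By definition, $\|\mathbf G_j\|_{R,\emptyset}^2=n^{|R|}\max\|E_R(\mathbf G_j^2)\|$, where the maximum is over the arguments outside $R$. For fixed $a_Z$, Cauchy–Schwarz gives
$$\mathbb E\langle\mathbf u,\mathbf B_j\mathbf w\rangle\le\big(\mathbb E\langle\mathbf u,|\mathbf B_j|\mathbf u\rangle\big)^{1/2}\big(\mathbb E\langle\mathbf w,|\mathbf B_j|\mathbf w\rangle\big)^{1/2}.$$
Recall that $|\mathbf B_j|\preceq\mathbf G_j^2/\theta$ and that $\mathbf u$ does not depend on $a_Q$. So the first expectation on the right is at most $\theta^{-1}\max\|E_Q(\mathbf G_j^2)\|$. Likewise, the second is at most $\theta^{-1}\max\|E_R(\mathbf G_j^2)\|$. By Lemma 4.4 and $L\ge\theta^{-4}$,
$$\|\mathbf B_j\|_{R,Q}\le\theta^{-1}\|\mathbf G_j\|_{Q,\emptyset}\|\mathbf G_j\|_{R,\emptyset}\le4^j\theta^{-1}L^{-1/2}\le4^j\theta .$$
Lemma 4.4 also gives $\|\mathbf G_j\|_{R,Q}\le2^j\theta^2$. The claim follows from $\mathbf H_j=\mathbf G_j-\mathbf B_j$.

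Lemma 4.3 now yields $\|\mathbf Y_{\rm small}\|_{L_p}=O(p^t\theta)$, which is at most $\epsilon/(2e)$ when $C_0$ is large. By Markov's inequality, the failure probability is at most $e^{-p}\le\delta/6$. ∎

### 4.3 Large Eigenvalues

In this subsection, $K$ ranges over the subsets of $[n]$ of size at most $t$. There are at most $(n+1)^t$ of them.

**Lemma 4.6.** *We always have $\mathbf Y_{\rm large}\preceq\sum_K\mathbf A(s_K)$. With probability at least $1-\delta/6$, we also have $\sum_K\operatorname{tr}\mathbf A(s_K)\le W_0$.*

*Proof.* Since $\pm\mathbf B\preceq\mathbf G^2/\theta$,
$$(\Pi\mathbf B)(s_J)=\sum_{K\subseteq J}(-1)^{|J\setminus K|}\,\mathbb E[\mathbf B(s_J)\mid s_K]\preceq\frac1\theta\sum_{K\subseteq J}\mathbb E[\mathbf G(s_J)^2\mid s_K].$$
Sum over $J\in\mathcal J$, group the terms by $K$, and add $\mathbf G_0$. By (3), the right side becomes $\sum_K\mathbf A(s_K)$. This proves the first statement.

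The total trace is at most $\Delta+\Gamma/\theta$, where
$$\Gamma=\sum_K\tau_K,\qquad\tau_K=\sum_{J\in\mathcal J,\,J\supseteq K}\mathbb E\big[\|\mathbf G(s_J)\|_F^2\mid s_K\big].$$
Each $\tau_K$ is nonnegative and depends only on $s_K$. Each $J\in\mathcal J$ has at most $2^t$ subsets. So for $|Z|\le t$, (2) gives
$$\sum_{K\supseteq Z}\mathbb E[\tau_K\mid s_Z]\le8^t\Delta.$$
Now let $U\subseteq[n]$ have size at most $pt$. Grouping the sets $K$ by $Z=K\cap U$, we obtain
$$\mathbb E[\Gamma\mid s_U]\le(pt+1)^t8^t\Delta=:\Lambda .$$
Therefore, for $0\le l<p$,
$$\mathbb E\Gamma^{l+1}=\sum_{K_1,\dots,K_l}\mathbb E\Big[\tau_{K_1}\cdots\tau_{K_l}\,\mathbb E[\Gamma\mid s_{K_1\cup\dots\cup K_l}]\Big]\le\Lambda\,\mathbb E\Gamma^l.$$
Thus $\mathbb E\Gamma^p\le\Lambda^p$, and $\Gamma\le e\Lambda$ except with probability $e^{-p}\le\delta/6$. Finally, $\Delta+e\Lambda/\theta\le W_0$ when $C_0$ is large. ∎

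### 4.4 Putting Everything Together

*Proof of Theorem 4.1.* Let $T=\{s_1,\dots,s_n\}$. Monotonicity gives $\mathbf P(T)\preceq\mathbf M$, and averaging gives $\mathbf P(T)\preceq\mathbf F_n(s_{[n]})$. By (5) and Lemmas 4.2, 4.5 and 4.6, the set $T$ is covered with probability at least $1-\delta/2$. Every subset of a covered set is covered.

Since $k\le d/2$, the expected number of draws needed to see $k$ distinct values is at most $2k$. Hence $|T|\ge k$ with probability at least $1/2$. Conditioned on this event, the first $k$ distinct values form a uniform $k$-set. If a fraction $\delta'$ of the $k$-sets are not covered, it follows that $\delta'/2\le\delta/2$. ∎

## 5 Phase 2: Regression over a Good Dictionary

*Proof of Theorem 3.3.* Minimize $\|\mathbf y-\mathbf u\|^2$ over $\mathbf u\in\mathcal K$ by the Frank–Wolfe method. After $i$ steps, the objective is within $O(\mathrm{diam}(\mathcal K)^2/i)$ of its minimum [Jag13, Theorem 1]. Each step scans $\mathcal D$ once, and $\mathrm{diam}(\mathcal K)^2\le4WN$. So $O(W/\epsilon)$ steps give a point $\widehat{\mathbf v}$ whose objective is within $\epsilon N$ of the minimum.

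Substitute $\mathbf y=\boldsymbol\mu+\boldsymbol\xi$ and expand. For every $\mathbf u\in\mathcal K$,
$$\|\widehat{\mathbf v}-\boldsymbol\mu\|^2\le\|\mathbf u-\boldsymbol\mu\|^2+\epsilon N+2\langle\boldsymbol\xi,\widehat{\mathbf v}-\mathbf u\rangle\le\|\mathbf u-\boldsymbol\mu\|^2+\epsilon N+4\sqrt{WN}\max_{\mathbf z\in\mathcal D}|\langle\boldsymbol\xi,\mathbf z\rangle|.$$
The maximum has expectation $O(\sigma\sqrt{\log(2|\mathcal D|)})$. ∎

## 6 The Random Design Setting

A dictionary is defined only on the rows from which it was built. To predict at a new point, we therefore include that point among the rows. The analysis is a ghost-sample argument.

*Proof of Theorem 1.5.* **The predictor.** Let $N$ be even. Draw $N/2$ labeled examples, and $N/2-1$ more whose labels are discarded. To evaluate $h(\mathbf x)$, proceed as follows.

1. Insert $\mathbf x$ at a uniform position among the unlabeled points.
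2. Put the $i$-th labeled point and the $i$-th unlabeled point in rows $2i-1$ and $2i$ of a design $\mathbf X$, in random order.
3. Apply Theorem 3.2 to the polynomial family of $\mathbf X$, with $(\epsilon^2,\epsilon\delta,\epsilon)$ in place of $(\epsilon,\delta,\gamma)$.
4. Let $\widetilde{\mathbf y}$ equal twice the label on labeled rows, and zero elsewhere. Run Theorem 3.3 on $\widetilde{\mathbf y}$ to get $\widehat{\mathbf v}$.
5. Output the entry of $\widehat{\mathbf v}$ in the row of $\mathbf x$, clipped to $[-1,1]$.

Choose $N$ so that $W\log(4Nd^t)/N\le\epsilon^2$. This is possible with $N$ of the size stated in the theorem.

**Generalization.** Let $\mathbf y$ contain the labels of all rows, including the hidden ones. Let $\zeta_i=1$ on labeled rows and $\zeta_i=-1$ on the others. The rows with their labels are i.i.d. The signs $\zeta_{2i}=-\zeta_{2i-1}$ are uniform, independent across pairs, and independent of $(\mathbf X,\mathbf y,\mathcal D)$. Given all of these, the test point is uniform among the unlabeled rows.

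Put $\ell_i(\mathbf u)=(\mathrm{clip}(u_i)-y_i)^2$. Then
$$\mathbb E(h(\mathbf x)-y)^2=\mathbb E\,\frac1N\sum_i(1-\zeta_i)\ell_i(\widehat{\mathbf v})\le\mathbb E\,\frac{\|\widehat{\mathbf v}-\mathbf y\|^2}N+\mathbb E\sup_{\mathbf u\in\mathcal K}\frac1N\sum_i(-\zeta_i)\ell_i(\mathbf u).$$

For the last term, condition on $(\mathbf X,\mathbf y,\mathcal D)$ and treat odd and even rows separately. The contraction lemma [SB14, Lemma 26.9] states that applying $c$-Lipschitz maps to the coordinates increases a Rademacher average by a factor of at most $c$. Here $c=4$, so the last term is $O(\sqrt{W\log(2|\mathcal D|)/N})=O(\epsilon)$.

For the first term, note that $\widetilde y_i=y_i+\zeta_iy_i$. Given $(\mathbf X,\mathbf y,\mathcal D)$, the vector $(\zeta_iy_i)_i$ is $\sqrt2$-sub-gaussian. Theorem 3.3 with $\boldsymbol\mu=\mathbf y$ gives
$$\mathbb E(h(\mathbf x)-y)^2\le\mathbb E\min_{\mathbf u\in\mathcal K}\tfrac1N\|\mathbf u-\mathbf y\|^2+O(\epsilon).\tag{7}$$

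**Comparison with polynomials on $S$.** Let $\beta(S)$ be the probability over $\mathbf X\sim\nu^N$ that $S\notin\mathcal G$. Its average over $S$ is at most $\epsilon\delta$. Hence $\beta(S)\le\epsilon$ for at least a $1-\delta$ fraction of the sets $S$, and these sets do not depend on the labels. Fix one of them.

With probability at least $1-2\epsilon$, the dictionary is $(W,\epsilon^2)$-good for $V(S)$. In that case, let $\mathbf v=\mathbf P(S)\mathbf y$. Both $\|\mathbf v\|$ and $\|\mathbf v-\mathbf y\|$ are at most $\sqrt N$. Some $\mathbf u\in\mathcal K$ has $\|\mathbf u-\mathbf v\|\le\epsilon\sqrt N$, and therefore
$$\|\mathbf u-\mathbf y\|^2\le\|\mathbf v-\mathbf y\|^2+3\epsilon N.$$
In the remaining case, $\mathbf u=\mathbf 0$ gives $\|\mathbf u-\mathbf y\|^2\le N$.

Since $\mathbf P(S)\mathbf y$ is the least-squares fit on $S$, we have $\mathbb E\frac1N\|\mathbf P(S)\mathbf y-\mathbf y\|^2\le\mathbb E(f(\mathbf x_S)-y)^2$ for every $f$ of degree at most $q$. Substituting into (7) and rescaling $\epsilon$ completes the proof. ∎

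## 7 Lower Bounds for General Families

The hard family hides independent random vectors on the edges of a sparse hypergraph. An algorithm cannot denoise the signal until it finds the right edge.

*Proof of Theorem 1.4.* **The family.** Let $\mathcal H$ contain each $r$-subset of $[d]$ independently with probability $5/\binom kr$. Give each edge $e$ an independent vector $\mathbf g_e\sim\mathcal N(\mathbf 0,\mathbf I/2)$ in $\mathbb R^N$. Define
$$V(T)=\begin{cases}\mathrm{span}\{\mathbf g_e:e\in\mathcal H,\ e\subseteq T\}&\text{if }|T|^q<N,\\ \mathbb R^N&\text{otherwise.}\end{cases}$$
This map is monotone, and it satisfies the dimension bound when $|T|^q\ge N$.

Suppose $|T|=x\ge1$ and $x^q<N$. The hypothesis on $N$ gives $x^{r-q}\le k^r$. So the expected number of edges in $T$ is $O((x/k)^r)=O(x^q)$. For $b=C\log d$, the Chernoff bound shows that $T$ contains more than $bx^q$ edges with probability at most $2^{-bx^q}$. Since $\sum_{x\ge1}d^x2^{-bx}\le0.01$, we obtain a $(b,q)$-family with probability at least $0.99$.

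**The signal.** Draw $S$ uniformly and independently of the family. With probability at least $1-e^{-5}>0.99$, it contains an edge. Let $e^*$ be the lexicographically first such edge, and set $\mathbf v^*=\mathbf g_{e^*}\in V(S)$. If there is no such edge, let $\mathbf v^*$ be a fresh vector with the same Gaussian law. With probability at least $0.99$, we have $\|\mathbf v^*\|^2\le N$.

Let $\mathbf y=\mathbf v^*+\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$. By assumption, the algorithm achieves error at most $0.1$ with probability at least $0.9\,(1-0.1-0.03)>0.75$.

**A second run.** Run the algorithm again with the same coins and the same $\mathbf y$. This time, replace $\mathbf g_{e^*}$ in the oracle by an independent copy, if $e^*$ exists. The new oracle, the pair $(\mathbf v^*,\mathbf y)$ and the set $S$ are mutually independent.

Given everything the second run sees, $\mathbf v^*$ has law $\mathcal N(\mathbf y/3,\mathbf I/3)$. A noncentral chi-squared variable stochastically dominates the central one. So the second run achieves error at most $0.1$ with probability at most $\Pr[\chi^2_N\le0.3N]\le0.25$. The two runs must therefore differ with probability at least $1/2$.

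They can differ only if the second run queries a set $T\supseteq e^*$ with $|T|^q<N$. Such a set has $|T|<N$ and $|T\cap S|\ge r$. The queries of the second run are independent of $S$, so each one has these two properties with probability at most $\binom Nr(k/d)^r\le(kN/d)^r$. A union bound shows that at least $\frac12(d/(kN))^r$ queries are needed. ∎

## 8 Conclusions

Regression on a random support is tractable whenever the models are nested subspaces whose dimension grows polynomially in the number of variables. For degree-$q$ polynomials on any design, polynomial time suffices to come within a factor $k^\eta\,\mathrm{polylog}(d)$ of the optimal sample size at constant accuracy. For general families in the oracle model, we determined the best exponent of $k$ at each running time $d^t$.

Two questions remain. First, our dependence on $1/\epsilon$ is a polynomial whose degree grows with $q$, and we do not know whether the rate $1/\epsilon$ can be achieved efficiently. Second, Theorem 1.4 excludes polynomial-time oracle algorithms that use $k^q\,\mathrm{poly}(b,\log d)$ samples. It leaves open whether explicitly given polynomials of degree $q\ge2$ can be learned efficiently from $k^q\,\mathrm{polylog}(d)$ samples.
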